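# The Trade-off between Clusters and Accuracy along the Solution Path of SLOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution path of SLOPE is computed in order to find an estimate with both few clusters and a small prediction error. We prove limits to this compromise under Gaussian noise. They hold simultaneously at all points of all paths, hence for every way of tuning the penalty. For a centered Gaussian signal and any design, each cluster lowers the error of the null estimator by at most a constant times the largest eigenvalue of the covariance of the response, times a logarithm. An example shows that the logarithm is needed. For a signal whose $p$ components form $k$ well separated non-null clusters of equal size, solutions with at most $K$ clusters have error at least $(1-o(1))\frac23(4k^2-1)\log(p/K)$ times the risk of least squares. This holds for most such patterns, for every injective design with polynomial condition number, when $K\ge k$ and $\log(p/K)\gg\log\log p$. For $K\ge 2k$ and sufficient separation, OSCAR attains this constant on orthogonal designs.

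## 1 Introduction

Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, a SLOPE estimator [2, 18] solves

$$\min_{b\in\mathbb R^p}\ \frac12\|y-Xb\|^2+\gamma J_\lambda(b),\qquad J_\lambda(b)=\sum_{i=1}^p\lambda_i|b|_{\downarrow i}.\tag{1}$$

Here $\gamma>0$, the weights satisfy $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $\lambda_1>0$, and $|b|_\downarrow$ lists the absolute values of $b$ in non-increasing order. Arithmetic weights give OSCAR [4]. Components of a solution often share their absolute value, and the resulting clusters make the model easier to read.

Dupuis and Tardivel [9] compute the solution of (1) exactly as a function of $\gamma$. Their motivation is to choose, on this path, a compromise between the number of clusters and the accuracy. This raises the question of how good the best compromise can be. Counting models suggests no obstacle: a vector with a single cluster has $2^p$ possible sign configurations, and it can capture a constant fraction of a generic signal. However, Theorem 2 in [9] shows that the clusters of a solution are closely tied to its gradient. We show that this tie severely restricts the accuracy of solutions with few clusters.

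Several earlier results are related. For deterministic $\lambda$ and $\gamma$, the expected number of clusters equals the degrees of freedom [15]. Gaussian integration by parts then gives an analogue in expectation of our first bound, without the logarithm, but it does not apply to a point of the path selected from the data. Symmetric convex penalties have been analyzed precisely for the identity design [7] and for designs with independent Gaussian entries [8]. In the latter setting, [6] studies the trade-off of SLOPE between true and false discoveries. Bellec [1] gives lower bounds on the prediction error for arbitrary designs, also with a data-driven regularization parameter, but they do not involve the number of clusters. Finally, [3, 12, 17] study recovery of the true pattern and the growth of the penalty that it requires.

In this article we only constrain the number of clusters, whether they are correct or not. The design may be correlated, and the whole sequence $\gamma\lambda$ may be chosen by an oracle knowing both the data and the signal. Theorem 1 bounds the gain per cluster for Gaussian signals and arbitrary designs. Theorem 2 gives a lower bound with a sharp constant for balanced, well separated clusters and injective designs. Both follow from one volume inequality, Proposition 1. Section 4 provides matching examples.

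## 2 Basic notions

### 2.1 Model and clusters

Throughout, $p\ge2$, $X\neq0$ and

$$y=X\beta+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n),\quad\sigma>0.$$

We write $\|\cdot\|$ for Euclidean and operator norms, $s_{\min}$ for the smallest non-null singular value of $X$, and $\kappa=\|X\|/s_{\min}$. The letter $C$ denotes absolute constants, which may change from line to line.

**Definition 1** ([16]) *The pattern $\mathrm{patt}(b)\in\mathbb Z^p$ has $i$-th component $0$ if $b_i=0$, and $j\,\mathrm{sign}(b_i)$ if $|b_i|$ is the $j$-th smallest distinct non-null absolute value of $b$. The number of non-null clusters is $\mathrm{cl}(b)=\|\mathrm{patt}(b)\|_\infty$.*

### 2.2 The union of all solution paths

**Definition 2** *Let $\mathcal S(y)$ be the set of vectors solving (1) for some $\lambda$ and some $\gamma$. The best error with $K$ clusters is*

$$\mathcal E(K)=\inf\{\|X(b-\beta)\|^2:\ b\in\mathcal S(y),\ \mathrm{cl}(b)\le K\}.$$

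A signed permutation matrix $\pi$ *sorts* $z$ if $z=\pi|z|_\downarrow$. We set

$$\mathcal P(w)=\mathrm{conv}\{X\pi w:\ \pi\text{ a signed permutation}\}.$$

This polytope contains $0$. The Hausdorff distance between $\mathcal P(w)$ and $\mathcal P(\tilde w)$ is at most $\|X\|\|w-\tilde w\|$. The next lemma collects elementary consequences of optimality (compare [17, Lemma 2.1] and [9, Theorem 2]).

**Lemma 1** *Let $b\in\mathcal S(y)$ and $z=X'(y-Xb)$.*

1. *Some signed permutation sorts both $b$ and $z$.*
2. *$Xb$ is the projection of $y$ onto $\mathcal P(|b|_\downarrow)$. In particular $\|Xb\|\le\|y\|$.*
3. *$\|X\|\|b\|\le p\kappa\|y\|$.*

*Conversely, any $b$ satisfying statement 1 with $z\ne0$ belongs to $\mathcal S(y)$.*

**Remark 1** The proof of statement 1 only uses that the penalty is convex and invariant under signed permutations. So $\mathcal S(y)$ contains the solutions with non-null gradient for all such penalties, including SLOPE with a ridge term. Our lower bounds apply to them as well.

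## 3 Lower bounds along the paths

### 3.1 Gaussian signals

Let $\beta\sim\mathcal N(0,\Omega)$ be independent of $\xi$. The matrix $\Omega$ may be singular, so sparse signals are allowed. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of the covariance $X\Omega X'+\sigma^2I_n$ restricted to $\mathrm{col}(X)$. Let $P_j$ be the projection onto the orthogonal complement of the first $j$ corresponding eigenvectors, with $P_0=I_n$.

**Theorem 1** *Let $X$ be any design and $0\le j<\mathrm{rk}(X)$. For the Gaussian signal above, with probability at least $1-4/p$, every $b\in\mathcal S(y)$ satisfies*

$$\|X(b-\beta)\|^2\ \ge\ \|P_jX\beta\|^2-C\,\mathrm{cl}(b)\,\ell_{j+1}\log\Big(\frac{p\kappa\ell_1}{\sigma^2}\Big).$$

For $j=0$, the first term is the error of the null estimator. Its mean is $\mathrm{tr}(X\Omega X')$ and its variance is at most $2\ell_1\mathrm{tr}(X\Omega X')$. Chebyshev's inequality gives the following consequence.

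**Corollary 1** *If $p\to\infty$, $K\ge1$ and $K\log(p\kappa\ell_1/\sigma^2)=o(\mathrm{tr}(X\Omega X')/\ell_1)$, then $\mathcal E(K)/\|X\beta\|^2\to1$ in probability.*

Thus no path explains a fixed fraction of the signal until the number of clusters reaches the effective dimension $\mathrm{tr}(X\Omega X')/\ell_1$, up to a logarithm. The choice $j>0$ is useful when the design has a few dominant factors.

### 3.2 Clustered signals

We now turn to signals which do have few clusters. For $k$ dividing $p$, a pattern is *$k$-balanced* if it has no null component and has $k$ clusters of size $p/k$. The *gap* $\Delta(\beta)$ is the smallest distance between two distinct elements of $\{0,|\beta_1|,\dots,|\beta_p|\}$.

**Theorem 2** *For every $\theta\in(0,1)$ there is $c_\theta>0$ with the following property. Let $\ker(X)=\{0\}$, let $k$ divide $p$, let $K\ge k$, and assume that*

$$\Lambda:=\log\frac{p}{K\log(p\kappa)}\ \ge\ c_\theta.$$

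*Then, for a proportion at least $1-\theta$ of the $k$-balanced patterns $m$, and for every $\beta$ with pattern $m$ and $s_{\min}\Delta(\beta)\ge c_\theta k\sigma\sqrt\Lambda$,*

$$\mathbb P\Big(\mathcal E(K)\ge(1-\theta)\,\tfrac23(4k^2-1)\,\sigma^2p\,\Lambda\Big)\ge1-\frac3p.$$

The risk of least squares is $\sigma^2p$. For such signals, a solution whose error is within a constant factor of this risk must therefore have at least of order $p/\log(p\kappa)$ clusters, even when $k=1$. If $\kappa$ is polynomial in $p$ and $\log(p/K)\gg\log\log p$, then $\Lambda\sim\log(p/K)$.

### 3.3 A volume inequality

For $K\ge1$, $H\ge2$ and $b^0\in\mathbb R^p$, set

$$N=pH,\qquad \mathcal B=\{b:\ \mathrm{cl}(b)\le K,\ \|X\|\|b-b^0\|\le H\}.$$

**Proposition 1** *Assume $\mathrm{rk}(X)=n$. Let $y$ be any random vector with a density $f$, let $g\ge0$ be integrable, let $h\in(0,1]$, and let $A$ be symmetric with $0\preceq A\preceq I_n$. The probability that $\|y-Xb^0\|\le N$ and that some $b\in\mathcal B\cap\mathcal S(y)$ satisfies*

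$$f(y)\le\inf\{g(x):\ \|x-(y-AXb)\|\le h\}$$

*is at most $(N/h)^{CK}\int g$.*

For one deterministic $b$, the bound $\int g$ follows from a translation. So the solutions with $K$ clusters behave like a fixed list of $(N/h)^{CK}$ vectors, although they range over exponentially many patterns.

## 4 Examples attaining the bounds

The first example shows that Theorem 1 has the right order, logarithm included, when $K\le p^{1-c}$ for a fixed $c>0$ and $\tau/\sigma$ is at most polynomial in $p$.

**Proposition 2** *Let $X=I_p$ and $\Omega=\tau^2I_p$ with $\tau\ge\sigma$, so that $\ell_1=\tau^2+\sigma^2$. If $K\ge1$ and $p/K\to\infty$, then with probability tending to one*

$$\mathcal E(K)\le\|\beta\|^2-\tfrac1{30}K\ell_1\log(p/K).$$

In this model, a suitable multiple of $\mathrm{sign}(y)$ has one cluster and lowers the error by an amount of order $p\ell_1$. The limitation in Theorem 1 therefore comes from the penalty.

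The second example shows that the constant in Theorem 2 is optimal.

**Proposition 3** *Let $X'X=I_p$, and let $\beta$ have a $k$-balanced pattern with $\Delta(\beta)>12\sigma\sqrt{\log p}$. Let $K\ge2k$ with $p/K\to\infty$, and fix $\varepsilon\in(0,1/3]$. Take*

$$\lambda_i=p-i+\tfrac12,\qquad\gamma=\frac{2k\sigma}{p}\sqrt{2(1+3\varepsilon)\log(p/K)}.$$

*With probability tending to one, the solution $b$ of (1) satisfies $\mathrm{cl}(b)\le K$ and*

$$\|X(b-\beta)\|^2\le(1+4\varepsilon)\,\tfrac23(4k^2-1)\,\sigma^2p\log(p/K).$$

For an orthogonal design all balanced patterns are equivalent by symmetry. Theorem 2 and Proposition 3 then determine the trade-off.

**Corollary 2** *Let $X'X=I_p$, let $\beta$ have a $k$-balanced pattern, and let $K\ge2k$. If $p\to\infty$, $\Delta(\beta)\gg k\sigma\sqrt{\log p}$ and $\log(p/K)\gg\log\log p$, then*

$$\frac{\mathcal E(K)}{\frac23(4k^2-1)\,\sigma^2p\log(p/K)}\to1\quad\text{in probability.}$$

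**Example 1** Some patterns must be excluded in Theorem 2. Let $X'X=\mathbf 1\mathbf 1'+p^{-2}I_p$, $\sigma=1$ and $\beta=c\mathbf 1$ with $c$ large. Put $t=\min_i(X'\xi)_i$ and $b=(c+t/(p+p^{-2}))\mathbf 1$. The gradient $X'\xi-t\mathbf 1$ is non-negative and almost surely non-null, so $b\in\mathcal S(y)$ whenever $b$ is positive. It has one cluster, and its error is at most $t^2$, which is bounded in probability. Here the pattern is aligned with strongly correlated columns, as in [10].

## 5 Conclusion and future works

The bounds above concern the union of all solution paths. In the two models considered, neither a faster path algorithm, nor a better selection rule, nor other weights can overcome them. They do not apply to procedures which refit or merge clusters after solving (1).

Three questions remain open. Theorem 2 does not give the sharp constant when $p/K$ is at most a power of $\log p$. It does not treat null components or unequal clusters. Finally, we do not know whether $\kappa$ can be removed from the logarithms.

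## 6 Appendix

The set $\mathcal S(y)$ only depends on the projection of $y$ onto $\mathrm{col}(X)$. We therefore assume $n=\mathrm{rk}(X)\le p$. Except in the proof of Proposition 2, we rescale so that $\sigma=1$.

### Standard tools

**Arrangements.** A family of $\nu$ hyperplanes partitions $\mathbb R^d$ into relatively open polyhedra of various dimensions, called cells. By induction on $\nu$, their number is at most $\sum_{i\le d}2^i\binom\nu i$. This is at most $(2\nu+1)^d$, and at most $(2e\nu/d_0)^{d_0}$ for any positive $d_0\in[d,2\nu]$.

**Gaussian concentration** [5]. An $L$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $L^2$. Each of the events $F\ge\mathbb EF+t$ and $F\le\mathbb EF-t$ has probability at most $e^{-t^2/(2L^2)}$.

**Random signs.** Let $\tau$ be uniform on $\{-1,1\}^p$. If changing one sign changes $F$ by at most $2$, then $\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/(2p)}$ [5]. For $1$-Lipschitz functions $\phi_i$ and a bounded set $T\subset\mathbb R^p$, the contraction inequality [13, Section 4.2] reads
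$$\mathbb E\sup_{t\in T}\sum_i\tau_i\phi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\tau_it_i.$$

### Proof of Lemma 1

Since $z\in\gamma\partial J_\lambda(b)$ and $J_\lambda(\pi b)=J_\lambda(b)$, we have $z'\pi b\le z'b$ for every signed permutation $\pi$. This inequality characterizes the projection in statement 2. Sign changes give $b_iz_i\ge0$, and signed transpositions give $|b_i|<|b_j|\Rightarrow|z_i|\le|z_j|$. Statement 1 follows.

The vector $X^+y$, where $X^+$ is the pseudo-inverse, minimizes the quadratic term of (1). Hence
$$\lambda_1\|b\|_\infty\le J_\lambda(b)\le J_\lambda(X^+y)\le\lambda_1\|X^+y\|_1,$$
which gives statement 3.

For the converse, take $\lambda=|z|_\downarrow$ and $\gamma=1$. Then $z'x\le J_\lambda(x)$ for all $x$, with equality at $b$. So $z\in\partial J_\lambda(b)$. ∎

### Proof of Proposition 1

**Lemma 2** *For $r\in(0,1]$ there is a set $\mathcal W_r\subset\{|b|_\downarrow:b\in\mathcal B\}$ with at most $(N/r)^{2K}$ elements such that each $b\in\mathcal B$ can be assigned a vector $w(b)\in\mathcal W_r$ with $\|X\|\,\||b|_\downarrow-w(b)\|\le r$.*

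*Proof.* Let $I(b)=\{i:|b|_{\downarrow i}>|b|_{\downarrow i+1}\}$, with $|b|_{\downarrow p+1}=0$. There are at most $(p+1)^K$ possible sets $I(b)$. Each confines $|b|_\downarrow$ to a subspace of dimension at most $K$. Sorting is $1$-Lipschitz, so $|b|_\downarrow$ is within $H/\|X\|$ of $|b^0|_\downarrow$. A maximal $r/\|X\|$-separated set thus has at most $(p+1)^K(1+2H/r)^K\le(N/r)^{2K}$ elements. ∎

The next proof slices a set along faces and their normal spaces, in the manner of Steiner-type formulas [14].

**Lemma 3** *Let $Q$ be a cube of side $h\le1$. Let $Y_Q$ be the set of $y$ such that $\|y-Xb^0\|\le N$ and $y-AXb\in Q$ for some $b\in\mathcal B\cap\mathcal S(y)$. Then $\mathrm{vol}(Y_Q)\le(N/h)^{CK}h^n$.*

*Proof.* Set $r=h/p$. Consider the arrangement in $\mathbb R^n$ formed by

- the hyperplanes $X_i'u=0$ and $(X_i\pm X_j)'u=0$, when their normal vector is non-null;
- the hyperplanes $u_i=t$, for the multiples $t$ of $r/p$ in $[-3N,3N]$.

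It has $\nu\le(N/h)^C$ hyperplanes. The pattern of $X'u$ is constant on each cell. A cell meeting the centered ball of radius $2N$ has diameter at most $r$.

**1: covering $Y_Q$.** Let $y\in Y_Q$ with witness $b$, and put $u=y-Xb$, so that $\|u\|\le2N$. Let $F$ be the cell of $u$, and let $\pi$ sort both $b$ and $X'u$. Then $\pi$ sorts $X'\tilde u$ for every $\tilde u\in\bar F$.

Let $\mathbf 1_i$ be the indicator vector of $\{1,\dots,i\}$. For $\tilde u\in F$, the number $\tilde u'X\pi\mathbf 1_i$ is the sum of the $i$ largest absolute values of $X'\tilde u$. So the projection of $X\pi\mathbf 1_i$ onto the direction space $\mathrm{dir}(F)$ only depends on $F$ and $i$. Consequently

$$W=\mathrm{dir}(F)^\perp+\mathrm{span}\{X\pi\mathbf 1_i:i\in I(b)\}$$

only depends on $(F,I(b))$, and it contains $Xb$.

We discard the $y$ lying in finitely many proper affine subspaces. Since $y\in F+\mathrm{span}\{X\pi\mathbf 1_i:i\in I(b)\}$, we may thereby assume that $F$ has codimension at most $K$. Then $d:=\dim W\le2K$.

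The polytope $\bar F\cap(y+W)$ contains $u$. Pick one of its vertices and let $G\subset\bar F$ be the cell containing it. Then $\mathrm{dir}(G)\cap W=\{0\}$ and $y\in G+W$. After discarding another null set, $\dim G=n-d$. We call the pair $(G,w(b))$, with $w(b)\in\mathcal W_r$, *active*.

A given $G$ lies in the closure of at most $(2\nu+1)^{d}$ cells $F$, as one sees in the quotient by $\mathrm{dir}(G)$. There are at most $(p+1)^K$ sets $I(b)$. The part of $G+W$ inside a ball of radius $N$ has volume at most $(2N)^d\mathrm{vol}_{n-d}(G)$. Therefore

$$\mathrm{vol}(Y_Q)\le(N/h)^{CK}\sum_{(G,w)\text{ active}}\mathrm{vol}_{\dim G}(G).\tag{2}$$

**2: packing the active cells.** Fix $w\in\mathcal W_r$ and an affine subspace $L$ of codimension $d\le2K$. For each active $(G,w)$ such that $G$ has affine hull $L$, choose one witness $(y,b,\pi)$ and set $v_G=X\pi w$. Then $\|v_G-Xb\|\le r$. Moreover $v_G$ maximizes $v\mapsto\tilde u'v$ over $\mathcal P(w)$ for every $\tilde u\in G$.

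Let $\delta=r/N$ and $B=I_n-A+\delta I_n\succ0$. For $\tilde u\in G$ and $x\in\mathrm{dir}(L)^\perp$ with $\|x\|\le r$, define

$$\Psi_G(\tilde u,x)=\tilde u+B(v_G+x)-\delta Xb^0.$$

This point is within $5r$ of $u+(I_n-A)Xb=y-AXb\in Q$. All the images thus lie in a cube of volume $(h+10r)^n\le e^{10}h^n$.

The images of distinct cells are disjoint. Indeed, suppose that $\Psi_{G_1}(u_1,x_1)=\Psi_{G_2}(u_2,x_2)$, and put $s=v_{G_1}+x_1-v_{G_2}-x_2$. Then $u_1-u_2=-Bs$. Since $u_1-u_2\in\mathrm{dir}(L)$, the maximizing property gives

$$-s'Bs=(u_1-u_2)'(v_{G_1}-v_{G_2})\ge0.$$

Hence $s=0$, $u_1=u_2$ and $G_1=G_2$.

The linear part of $\Psi_G$ is block triangular for $\mathrm{dir}(L)\oplus\mathrm{dir}(L)^\perp$, with determinant at least $\delta^d$. So the image of $\Psi_G$ has volume at least $(\delta r/p)^d\mathrm{vol}_{n-d}(G)$. The terms of the sum in (2) associated with $(L,w)$ therefore add up to at most $e^{10}(p/(\delta r))^{2K}h^n$. There are at most $(\nu+1)^{2K}(N/r)^{2K}$ relevant pairs $(L,w)$, which proves the lemma. ∎

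To prove Proposition 1, tile $\mathbb R^n$ by cubes $Q$ of side $h/p$, whose diameter is at most $h$. On the event considered, some $Q$ satisfies $y\in Y_Q$ and $f(y)\le\inf_Qg$. By Lemma 3, the probability is at most

$$\sum_Q\mathrm{vol}(Y_Q)\inf_Qg\le(N/h)^{CK}\int g.\qquad∎$$

### Proof of Theorem 1

Write $M=X\Omega X'$, $\Sigma=M+I_n$, $P=P_j$, $\ell=\ell_{j+1}\ge1$ and $N_0=p\kappa\ell_1$. Decompose $X\beta=\mu+e$, where $\mu=M\Sigma^{-1}y$. The vector $e$ is centered Gaussian, independent of $y$, with covariance at most $I_n$.

By Markov's inequality, $\|y\|\le N_0$ and $\|e\|\le p$ with probability at least $1-2/p$. We work on this event and fix $K\in\{1,\dots,p\}$. By Lemma 1, all $b\in\mathcal S(y)$ with $\mathrm{cl}(b)\le K$ belong to $\mathcal B$ for $b^0=0$ and $H=N_0^2$. With $v=Xb$,

$$\|PX\beta\|^2-\|P(X\beta-v)\|^2=\underbrace{2\mu'Pv-\tfrac12\|Pv\|^2}_{T_1}+\underbrace{2e'Pv-\tfrac12\|Pv\|^2}_{T_2}.\tag{3}$$

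**1: bound on $T_1$.** Let $f$ be the density of $y$ and let $A=PM/(2\ell)$. The matrices $P$, $M$ and $\Sigma$ commute, and $0\preceq A\preceq I_n$. We have

$$\log\frac{f(y-Av)}{f(y)}=y'\Sigma^{-1}Av-\tfrac12v'A\Sigma^{-1}Av\ge\frac{\mu'Pv}{2\ell}-\frac{\|Pv\|^2}{8\ell}=\frac{T_1}{4\ell}.$$

Since $\|y-Av\|\le2N_0$ and $\Sigma\succeq I_n$, the function $\log f$ drops by at most $1$ within distance $h=1/(4N_0)$ of $y-Av$. Apply Proposition 1 with $g=\exp(-t)f$. The probability that $T_1\ge4\ell(t+1)$ for some $b$ is at most $(N/h)^{CK}\exp(-t)$. Hence $T_1\le CK\ell\log N_0$ for all $b$, except with probability $p^{-2}$.

**2: bound on $T_2$.** Take $r=1/(2p^2N_0)$. For $w\in\mathcal W_r$, let $v_w$ be the projection of $y$ onto $\mathcal P(w)$. For $w=w(b)$, Lemma 1 and the bound on the Hausdorff distance give

$$\|v-v_w\|^2=(y-v)'(v_w-v)+(y-v_w)'(v-v_w)\le2r\|y\|\le p^{-2}.$$

Let $t^2=2\log(p^2|\mathcal W_r|)$. Conditionally on $y$, we have $e'Pv_w\le t\|Pv_w\|$ for all $w$, except with probability $p^{-2}$. Then $e'Pv\le t(\|Pv\|+1)+1$, and so
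$$T_2\le2t^2+2t+2\le CK\log N_0.$$

A union bound over $K$ and (3) conclude the proof, the case $b=0$ being trivial. ∎

### Gradients ordered by a balanced pattern

In this part $n=p$. The first lemma extracts a weakly correlated component from the noise $X'\xi$. It is a regularized variant of the rescaling of Forster [11].

**Lemma 4** *For $\eta\in(0,1/2)$ there are $\rho_1,\dots,\rho_p\ge s_{\min}/2$ such that, with $\Gamma=\mathrm{diag}(\rho)^{-1}X'X\,\mathrm{diag}(\rho)^{-1}$, the matrix $\Theta=(\Gamma^{-1}+\eta I_p)^{-1}$ has unit diagonal. Moreover $\Theta\preceq\Gamma$ and $\Theta\preceq I_p/\eta$.*

*Proof.* Consider the function

$$t\in\mathbb R^p\mapsto\log\det\big((X'X)^{-1}+\eta\,\mathrm{diag}(e^{t_i})\big)-\eta\sum_it_i.$$

The determinant is a combination, with positive coefficients, of all the terms $\exp(\sum_{i\in I}t_i)$ with $I\subset\{1,\dots,p\}$. Keeping only $I=\{i:t_i>0\}$ shows that the function is coercive. At a minimizer, the first order conditions read $\Theta_{ii}=1$ for $\rho_i=e^{-t_i/2}$. Finally $1\le(\Theta^{-1})_{ii}\le\rho_i^2/s_{\min}^2+\eta$, and the two matrix inequalities are immediate. ∎

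We denote by $[t]_c$ the projection of $t\in\mathbb R$ onto $[-c,c]$.

**Lemma 5** *For every $\varepsilon\in(0,1)$ there is $\eta\in(0,1/2)$, depending only on $\varepsilon$, with the following property. Let $\Gamma$ be as in Lemma 4, let $\omega\in(0,1]^p$ and $0<\varrho\le\sqrt p$, and let $\tau$ be uniform on $\{-1,1\}^p$. With probability at least $1-e^{-\varepsilon^2p/4}$,*

$$\sum_i\tau_i\omega_i[x_i]_{\omega_i}\le\varrho\|\omega\|+5\varepsilon p\quad\text{whenever }x'\Gamma^{-1}x\le\varrho^2.\tag{4}$$

*Proof.* Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $\varepsilon/\eta$. On $V$, the eigenvalues of $\Theta$ exceed $\varepsilon/(2\eta)$. As $\mathrm{tr}(\Theta)=p$, we get $\dim V\le d_0:=2\eta p/\varepsilon$. On $V^\perp$ we have $\Gamma\preceq(1+\varepsilon)\Theta$.

Write $x=f+g$ with $f\in V$ and $g\in\mathcal G=\{g\in V^\perp:g'\Gamma^{-1}g\le\varrho^2\}$. Since $\|g\|^2\le\varepsilon p/\eta$, at most $\varepsilon p$ indices have $|g_i|>\eta^{-1/2}$. Put $c=1+\eta^{-1/2}$ and $\bar f_i=\varepsilon\lfloor[f_i]_c/\varepsilon\rfloor$. Replacing $f$ by $\bar f$ changes a term of (4) by at most $2$ at those indices, and by at most $\varepsilon$ elsewhere. The total change is at most $3\varepsilon p$.

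The vector $\bar f$ is determined by the cell of $f$ in an arrangement of at most $3cp/\varepsilon$ hyperplanes of $V$. It thus takes at most $(3ec/\eta)^{2\eta p/\varepsilon}$ values. We choose $\eta$ so small that this is at most $e^{\varepsilon^2p/4}$.

For fixed $\bar f$, let $F=\sup_{g\in\mathcal G}\sum_i\tau_i\omega_i[\bar f_i+g_i]_{\omega_i}$. By contraction, Jensen's inequality and $\Theta_{ii}=1$,

$$\mathbb EF\le\mathbb E\sup_{g\in\mathcal G}\sum_i\tau_i\omega_ig_i\le\varrho\sqrt{1+\varepsilon}\,\|\omega\|\le\varrho\|\omega\|+\varepsilon p.$$

Moreover $\mathbb P(F\ge\mathbb EF+\varepsilon p)\le e^{-\varepsilon^2p/2}$. A union bound over $\bar f$ ends the proof. ∎

Let $m$ be $k$-balanced and $\tau=\mathrm{sign}(m)$. We say that $z$ is *ordered by $m$ outside $E$* if, for all $i,j\notin E$, we have $\tau_iz_i\ge0$ and $|m_i|<|m_j|\Rightarrow\tau_iz_i\le\tau_jz_j$. For $a>0$, set

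$$Z_E=\Big\{u:\ X'u\text{ is ordered by }m\text{ outside }E,\ \ \|u\|\le(1-201\varepsilon)\,a\sqrt{p(4k^2-1)/3}\Big\}.$$

Finally, let $\psi(a)=\mathbb P(\xi_1>a+2)$.

**Lemma 6** *Let $\varepsilon\in(0,10^{-3})$, let $\eta$ be given by Lemma 5, and let $q=p/k$ be large enough in terms of $\varepsilon$. A proportion at least $1-\varepsilon$ of the $k$-balanced patterns satisfy, for all $a\ge2/\varepsilon$, all $E$ with $|E|\le\varepsilon^2p$ and all $v\in\mathbb R^p$,*

$$\mathbb P\Big(\mathrm{dist}(v+\xi,Z_E)\le\frac1{2\kappa}\Big)\le2^{k+2}\exp\big(-\eta\varepsilon^2p\,\psi(a)/2\big).$$

*Proof.* **1: choice of the patterns.** Let $S_j=\{i:|m_i|=j\}$ and $\omega_i=(2|m_i|-1)/(2k)$. Then

$$\|\omega\|^2=\frac{p(4k^2-1)}{12k^2}\ge\frac p4.$$

Let $T$ consist of the $\lceil10\varepsilon p\rceil$ indices with the largest $\rho_i$. We keep the patterns such that

- inequality (4) holds with $\varrho=(1-201\varepsilon)\|\omega\|$;
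- at most $\varepsilon k$ clusters have $|S_j\cap T|\le5\varepsilon q$.

Draw $m$ uniformly. By Lemma 5, applied conditionally on $|m|$, the first condition fails with probability at most $e^{-\varepsilon^2p/4}$. The variable $|S_j\cap T|$ is hypergeometric, with mean at least $10\varepsilon q$ and variance at most its mean. By the inequalities of Chebyshev and Markov, the second condition fails with probability at most $1/(\varepsilon^2q)$. For large $q$, the sum is below $\varepsilon$.

**2: splitting the noise.** The vector $\mathrm{diag}(\tau_i/\rho_i)X'(v+\xi)$ is distributed as $c+\zeta$, where $c$ and $\zeta$ are independent Gaussian vectors and $\zeta$ is centered with covariance $\mathrm{diag}(\tau)\Theta\,\mathrm{diag}(\tau)$. Since $\rho_i\ge s_{\min}/2$, it suffices to bound the probability that some $u\in Z_E$ satisfies

$$|t_i/\rho_i-c_i-\zeta_i|\le1\ \text{ for all }i,\qquad\text{where }t_i=\tau_iX_i'u.\tag{5}$$

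We condition on $c$. Call $j$ *regular* if $|S_j\cap E|\le\varepsilon q$ and $|S_j\cap T|>5\varepsilon q$. At most $2\varepsilon k$ clusters are not regular. For regular $j$, define two subsets of $S_j\setminus E$, each of size $\lceil\varepsilon q\rceil$:

- $U_j^+$ contains the indices with the largest $\rho_i(c_i+a)$. It is *hit* if one of them has $\zeta_i>a+1$.
- $U_j^-$ contains the indices with the smallest $\rho_i(c_i-a)$. It is *hit* if one of them has $\zeta_i<-a-1$.

Let $U$ be a union of more than $\varepsilon k$ sets $U_j^+$, so that $|U|\ge\varepsilon^2p$. The variable $F=(\sum_{i\in U}(\zeta_i-a-1)_+^2)^{1/2}$ is an $\eta^{-1/2}$-Lipschitz function of a standard Gaussian vector. Hence $(\mathbb EF)^2\ge\varepsilon^2p\,\psi(a)-1/\eta$, and

$$\mathbb P(F=0)\le\exp\big(\tfrac12-\eta\varepsilon^2p\,\psi(a)/2\big).$$

There are at most $2^k$ such unions, and the same argument applies to the sets $U_j^-$. Also $\mathbb P(\|\zeta\|>2\sqrt p)\le e^{-\eta p/2}$.

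Call $j$ *good* if it is regular and both of its sets are hit. Outside an event of the announced probability, $\|\zeta\|\le2\sqrt p$ and all but $4\varepsilon k$ clusters are good. We show that no $u\in Z_E$ can then satisfy (5).

**3: the clusters occupy disjoint ranges.** Assume that $u\in Z_E$ satisfies (5). For good $j$, let $t_j^-$ and $t_j^+$ be the minimum and the maximum of $t_i$ over $S_j\setminus E$. Call $i\in S_j\setminus(E\cup U_j^+\cup U_j^-)$ *inner*. As both sets are hit, (5) gives, for every inner $i\in S_j$,

$$t_j^-\le\rho_i(c_i-a)\quad\text{and}\quad t_j^+\ge\rho_i(c_i+a).\tag{6}$$

At most $5\varepsilon q$ indices of $S_j$ are not inner, so some inner index belongs to $T$. Therefore $t_j^+-t_j^-\ge2a\rho_*$, where $\rho_*=\min_{i\in T}\rho_i$. The intervals $[t_j^-,t_j^+]$ follow one another on $[0,\infty)$, so

$$t_j^-\ge2a\rho_*(j-1-4\varepsilon k)_+.$$

If $i\in S_j\setminus T$ is inner, then $\rho_i\le\rho_*$, and (6) yields $c_i\ge a(2j-1-8\varepsilon k)$. Define $x_i=X_i'u/(2ka\rho_i)$ for all $i$. By (5), the inner indices outside $T$ satisfy

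$$\tau_ix_i\ge\omega_i-4\varepsilon-\frac{|\zeta_i|+1}{2a}.$$

There are at most $(4+5+11)\varepsilon p$ other indices, and each has $\tau_i\omega_i[x_i]_{\omega_i}\ge\omega_i^2-2$. Consequently

$$\sum_i\tau_i\omega_i[x_i]_{\omega_i}\ge\|\omega\|^2-44\varepsilon p-\frac{3p}{2a}\ge\|\omega\|^2-45\varepsilon p.$$

On the other hand, $x'\Gamma^{-1}x=\|u\|^2/(2ka)^2\le\varrho^2$. By (4), the same sum is at most $(1-201\varepsilon)\|\omega\|^2+5\varepsilon p<\|\omega\|^2-45\varepsilon p$. This is a contradiction. ∎

### Proof of Theorem 2

Set

$$\varepsilon=\frac{\theta}{1000},\qquad D=K\log(p\kappa),\qquad a=(1-\varepsilon)\sqrt{2\Lambda},\qquad R^2=\tfrac23(4k^2-1)p\Lambda.$$

For large $c_\theta$, both $a$ and $p/k$ are large enough for Lemma 6. Fix a pattern $m$ provided by that lemma. We work on the event $\|\xi\|\le2\sqrt p$, which fails with probability at most $1/p$.

Call $b\in\mathcal S(y)$ *accurate* if $\mathrm{cl}(b)\le K$ and $\|X(b-\beta)\|^2<(1-\theta)R^2$. Since $R\le2p^2$, accurate solutions belong to $\mathcal B$ for $b^0=\beta$ and $H=2\kappa p^2$. Note that $K\log N\le4D$.

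**1: comparison with noiseless problems.** Let $\mathcal W=\mathcal W_{1/N}$. For $w\in\mathcal W$, let $Xb_w$ be the projection of $X\beta$ onto $\mathcal P(w)$, and let $u_w=X(\beta-b_w)$. These vectors are deterministic. Also $\|u_w\|\le H$, because $\mathcal P(w)$ meets $X\mathcal B$.

Let $b$ be accurate, $w=w(b)$ and $u=y-Xb$, so that $\|u\|\le N+H$. The two projection inequalities and the bound on the Hausdorff distance give

$$(u-u_w)'X(b-b_w)\ge-(\|u\|+\|u_w\|)/N\ge-2.$$

We have $\xi=(u-u_w)+X(b-b_w)$ and $\|u-u_w\|\le2N$. So every $x$ within $1/N$ of $u$ satisfies

$$\|\xi\|^2\ge\|x-u_w\|^2+\|X(b-b_w)\|^2-9.$$

Fix $w$, a closed set $Z$ and $t\ge0$. Let $\varphi$ be the standard Gaussian density. Apply Proposition 1 with $A=I_p$, $h=1/N$ and
$$g(x)=e^{(9-t)/2}\varphi(x-u_w)\,\mathbf 1(\mathrm{dist}(x,Z)\le1/N).$$
The probability that some accurate $b$ has $w(b)=w$, $u\in Z$ and $\|X(b-b_w)\|^2\ge t$ is at most

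$$e^{C_1D-t/2}\ \mathbb P\big(\mathrm{dist}(u_w+\xi,Z)\le1/N\big).\tag{7}$$

Here $C_1$ is an absolute constant, chosen so that also $|\mathcal W|\le e^{C_1D}$. Take $Z=\mathbb R^p$ and $t=C_2D$ with $C_2=4C_1+2$. Except with probability $e^{-D}\le1/p$, all accurate solutions satisfy

$$\|X(b-b_{w(b)})\|^2\le C_2D.\tag{8}$$

**2: few components are misplaced.** Let $b$ be accurate and satisfy (8). With $w=w(b)$ and $\Delta=\Delta(\beta)$, define

$$E_w=\{i:|(b_w)_i-\beta_i|\ge\Delta/4\},\qquad E'=\{i:|b_i-(b_w)_i|\ge\Delta/4\}.$$

By the assumption on the gap, for large $c_\theta$,

$$|E_w|\le\frac{16(R+\sqrt{C_2D})^2}{c_\theta^2k^2\Lambda}\le\frac{\varepsilon^2p}2,\qquad|E'|\le\frac{16C_2D}{c_\theta^2k^2\Lambda}\le D\le\frac{\varepsilon^2p}2.$$

Outside $E=E_w\cup E'$ we have $|b_i-\beta_i|<\Delta/2$. There, $b$ has the signs of $m$ and respects its strict inequalities. By Lemma 1, $X'u$ is ordered by $m$ outside $E$. Moreover, for large $\Lambda$,

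$$\|u\|\le\sqrt{1-\theta}\,R+2\sqrt p\le(1-201\varepsilon)(1-\varepsilon)R.$$

Thus $u\in Z_E$.

**3: union bound.** The set $E_w$ is determined by $w$, and there are at most $(ep/D)^D=e^{D(1+\Lambda)}$ sets $E'$ of size at most $D$. For large $\Lambda$ we have $p\,\psi(a)\ge pe^{-(1-\varepsilon)\Lambda}=De^{\varepsilon\Lambda}$.

Apply (7) with $t=0$, and then Lemma 6, to each pair $(w,E')$ with $|E_w\cup E'|\le\varepsilon^2p$. An accurate solution satisfying (8) exists with probability at most

$$2^{k+2}\exp\Big(D\big(2C_1+1+\Lambda-\tfrac12\eta\varepsilon^2e^{\varepsilon\Lambda}\big)\Big).$$

As $k\le D$, this is at most $e^{-D}\le1/p$ for large $c_\theta$. The three exceptional events have total probability at most $3/p$. ∎

### Proof of Proposition 2

Rescale so that $\ell_1=1$, hence $\tau^2\ge1/2$. Put $L=\log(p/K)$ and $\delta=L/p$. Place $\lfloor1/\delta\rfloor$ disjoint open intervals of length $\delta$ in $[1,2]$.

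The density of $|y_i|$ is below $1/2$ on $[1,2]$. So, eventually, each interval contains no $|y_i|$ with probability at least $(1-\delta/2)^p\ge e^{-0.6L}$. These events are pairwise negatively correlated, and their expected number is at least $Ke^{0.4L}/(2L)$. By Chebyshev's inequality, $K$ intervals are empty with probability tending to one.

Let $\phi(t)$ be the length of the part of these $K$ intervals lying in $[0,t]$, and let $b_i=\mathrm{sign}(y_i)\phi(|y_i|)$. Then $|b_i|\in\{0,\delta,\dots,K\delta\}$, so $\mathrm{cl}(b)\le K$. Both $\phi(t)$ and $t-\phi(t)$ are non-negative and non-decreasing. By Lemma 1, $b\in\mathcal S(y)$.

Write $\beta=\tau^2y+e$, with $e$ independent of $y$. With probability tending to one, at least $p/25$ indices have $|y_i|\ge2$. Then
$$2\tau^2y'b\ge\|b\|_1\ge pK\delta/25=KL/25.$$
Finally, $\|b\|^2\le p(K\delta)^2=o(KL)$ and $e'b=O_{\mathbb P}(KL/\sqrt p)$. Hence $2\beta'b-\|b\|^2\ge KL/30$ with probability tending to one. ∎

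### Proof of Proposition 3

By symmetry, assume that $X=I_p$ and that $\beta$ is positive. Put $q=p/k$, $L=\log(p/K)$ and $a^2=2(1+3\varepsilon)L$. The weights $\gamma\lambda_i$ at the ranks of the $j$-th smallest cluster $S_j$ are

$$(2j-1)a+\mu_l,\qquad\mu_l=a\Big(\frac{2l-1}q-1\Big),\quad l=1,\dots,q.$$

Let $\Pi$ be the projection onto the convex hull of the permutations of $\mu$. This set contains $0$ and lies in $[-a,a]^q$. Define

$$e_{S_j}=\xi_{S_j}-\Pi(\xi_{S_j}),\qquad b_{S_j}=\beta_{S_j}-(2j-1)a\mathbf 1+e_{S_j}.$$

**1: optimality and error.** With probability at least $1-1/p$ we have $\|\xi\|_\infty\le2\sqrt{\log p}$. Also $a\le2\sqrt{\log p}$. The assumption on the gap then makes $b$ positive and keeps the blocks $S_j$ strictly ordered.

On $S_j$, the gradient $y-b$ equals $(2j-1)a\mathbf 1+\Pi(\xi_{S_j})$. It lies in the permutahedron of the weights of this block, and it maximizes the scalar product with $b_{S_j}$ over that polytope. Hence $y-b\in\gamma\partial J_\lambda(b)$, and $b$ solves (1). Since $\|e\|\le\|\xi\|$,

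$$\|b-\beta\|\le a\sqrt{p(4k^2-1)/3}+\|\xi\|.$$

This gives the error bound, because $\|\xi\|=O_{\mathbb P}(\sqrt p)$ and $a\to\infty$.

**2: number of clusters.** Say that block $j$ has a *split* at $l$ if the $l$ largest components of $e_{S_j}$, indexed by $I$, strictly exceed the others. In that case the components of $\Pi(\xi_{S_j})$ on $I$ add up to the sum of the $l$ largest components of $\mu$. Their mean on $I$ thus exceeds their mean on $S_j\setminus I$ by exactly $a$. The same difference of means for $\xi$ is therefore larger than $a$.

For a fixed $I$, this difference is centered Gaussian with variance $q/(l(q-l))$. For $x=l/q\le1/2$, a union bound over $I$ bounds the probability of a split at $l$ by

$$\exp\Big(-l\big[(1+3\varepsilon)L(1-x)-1+\log x\big]\Big).$$

The same bound holds at $q-l$. The bracket is concave in $x$. For large $L$, it is at least $\varepsilon L$ at $x_0=e^{-(1+\varepsilon)L}$ and at $1/2$, hence in between. The expected total number of splits is thus at most

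$$2k\big(x_0q+2e^{-\varepsilon L}\big)\le4Ke^{-\varepsilon L}.$$

By Markov's inequality, $\mathrm{cl}(b)\le k+K/2\le K$ with probability tending to one. ∎
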